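# A SHORT PROOF OF THE TEST SET THEOREM FOR MIXED INTEGER PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henk, Köppe and Weismantel proved that the mixed integer linear programs with a fixed integral constraint matrix have a common test set with a finite representation. We derive this existence theorem from the fact that a sequence of integers has a constant or a strictly monotone subsequence. The proof uses no polyhedral theory, and it gives no explicit bound. A separate short argument proves their theorem on the integral decomposition of polyhedra, for any integral matrix with $m$ rows and with at most $m$ different summands.

*Key words and phrases.* Mixed integer programming, test sets, Graver bases, Minkowski sums.

## 1. Introduction

This note concerns finite optimality certificates for the family of mixed integer programs that belongs to a fixed matrix. Let $A\in\mathbb Z^{m\times d}$ and $B\in\mathbb Z^{m\times n}$. For real vectors $b,\alpha,\beta$ consider

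$$\max\{\,\alpha^\intercal x+\beta^\intercal y : Ax+By\le b,\ x\in\mathbb Z^d,\ y\in\mathbb R^n\,\}. \tag{1.1}$$

A feasible point is *non-optimal* if some feasible point has a larger objective value. A step to such a point is an *improving direction*. A *test set* contains an improving direction for every non-optimal point.

For $n=0$, Graver [Gra75] constructed a finite test set that depends only on $A$. With continuous variables a finite test set need not exist [HKW03, Example 1.1]. The main theorem of Henk, Köppe and Weismantel [HKW03, Theorem 1.3] says that finitely many polyhedra of directions suffice. For $\varepsilon\in\{-1,1\}^m$ and $u\in\mathbb Z^m$ put

$$A_\varepsilon=\operatorname{Diag}(\varepsilon)A,\qquad B_\varepsilon=\operatorname{Diag}(\varepsilon)B,\qquad P^\varepsilon_u=\{\,y\in\mathbb R^n: B_\varepsilon y\le u\,\}.$$

**Theorem 1.1** (Henk, Köppe, Weismantel). *There is a finite set $\mathcal G(A,B)\subset\mathbb Z^d\times\{-1,1\}^m\times\mathbb Z^m$, determined by $A$ and $B$ alone, with the following property. For all $b,\alpha,\beta$ and every feasible non-optimal point $(\bar x,\bar y)$ of (1.1), there are $(x,\varepsilon,u)\in\mathcal G(A,B)$ and $y\in P^\varepsilon_u$ such that*

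$$A(\bar x+x)+B(\bar y+y)\le b, \tag{1.2a}$$

$$\alpha^\intercal(\bar x+x)+\beta^\intercal(\bar y+y)>\alpha^\intercal\bar x+\beta^\intercal\bar y. \tag{1.2b}$$

As in the original construction, all our triples satisfy $u=-A_\varepsilon x$. We assume nothing about the ranks of $A$ and $B$, and (1.1) may be unbounded.

The earlier approaches control the continuous variables by geometric means. In [HKW03] one subdivides a cone of right hand sides so that the associated polytopes add on each piece, takes Hilbert bases, and applies the outcome after introducing artificial bounds on $y$. Hemmecke [Hem03] treats the integer parts of his mixed Graver test set through the inverses of all basis submatrices of the continuous part; see also [PR25]. Brand, Koutecký, Lassota and Ordyniak [BKLO21] bound the elements of that test set by rounding and the Steinitz lemma.

The shortest earlier route known to us is the argument of Cook, Gerards, Schrijver and Tardos [CGST86]; see [Sch86, §17.3] for pure integer test sets and [PWW20] for its use with mixed variables. It starts from the theorem that each cone $\{(x,y):A_\varepsilon x+B_\varepsilon y\le0\}$ has finitely many integral generators. One then expands a direction in these generators, splits off the integer parts of the coefficients, and estimates the remainder.

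Our proof needs neither that theorem nor a geometric substitute for it. We round a sequence of directions, pass to a coordinatewise monotone subsequence, and subtract its first term from its second. This single difference splits all late directions of the subsequence. Generators, vertices, determinants, convexity and duality do not occur. The argument of [CGST86] also gives an explicit bound on the directions. Theorem 1.1 does not ask for one, and our proof does not supply one.

Several ingredients are familiar. Splitting a direction compatibly with signs goes back to Graver. Extracting monotone subsequences is the usual proof of Dickson's lemma [Dic13], and differences of comparable terms are a standard device for vector addition systems [KM69]. In a similar spirit, Maclagan [Mac01] replaced geometry by an order argument to show that there are finitely many atomic fibers. The statement of Lemma 2.1 below is essentially known from the works above. Our contribution is its proof, which we have not found in the literature.

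Theorem 1.1 is thus independent of the decomposition theorem for polyhedra from which it was first deduced [HKW03, Theorem 3.3 and Remark 3.1]. That theorem is of interest in itself, so we give a short proof of it too. For $W\in\mathbb Z^{m\times n}$ and $z\in\mathbb R^m$ let $P_z=\{y\in\mathbb R^n:Wy\le z\}$. Sums of sets are Minkowski sums.

**Theorem 1.2.** *Let $W\in\mathbb Z^{m\times n}$, let $\mathcal L\subseteq\mathbb Z^m$ be a lattice of rank $r\ge1$, and let $\mathcal U=\{z\in\mathcal L:P_z\ne\emptyset\}$. There is a finite set $\mathcal H\subseteq\mathcal U$ such that every $z\in\mathcal U$ satisfies*

$$z=\sum_{j=1}^t\lambda_jh^j\qquad\text{and}\qquad P_z=\sum_{j=1}^t\lambda_jP_{h^j}$$

*for some $1\le t\le r$, some $h^1,\dots,h^t\in\mathcal H$ and some positive integers $\lambda_1,\dots,\lambda_t$.*

In [HKW03] the $P_z$ are assumed bounded, and the number of summands is $2m-2-n$, obtained from a theorem of Sebő [Seb90]. Remark 4.1 compares the two bounds.

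Section 2 contains the one lemma needed for Theorem 1.1. Section 3 serves only Theorem 1.2. Both theorems are proved in Section 4.

## 2. Decomposition of mixed integer vectors

For real vectors $v,w$ with the same number of coordinates, write $v\sqsubseteq w$ if each $v_i$ lies in the closed interval with endpoints $0$ and $w_i$. In this case also $w-v\sqsubseteq w$, and $\|v\|_1+\|w-v\|_1=\|w\|_1$. Moreover,

$$v\sqsubseteq w,\quad 0\le s,\quad w\le s\qquad\Longrightarrow\qquad v\le s\ \text{ and }\ w-v\le s. \tag{2.1}$$

For $z=(x,y)\in\mathbb Z^d\times\mathbb R^n$ we call $x$ the *integer part* of $z$, and we set

$$Mz=(x,\ Ax+By)\in\mathbb R^{d+m}.$$

**Definition 2.1.** A vector $z=(x,y)\in\mathbb Z^d\times\mathbb R^n$ is *decomposable* if $Mg\sqsubseteq Mz$ for some $g\in\mathbb Z^d\times\mathbb R^n$ whose integer part is neither $0$ nor $x$. Otherwise it is *indecomposable*.

**Lemma 2.1.** *The set $X$ of integer parts of indecomposable vectors is finite.*

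*Proof.* Suppose that $z^k=(x^k,y^k)$, $k=1,2,\dots$, are indecomposable and that the $x^k$ are pairwise distinct. Round down coordinatewise to obtain $p^k=(x^k,\lfloor y^k\rfloor)$. Then $Mp^k$ is integral and $Mz^k-Mp^k$ is bounded.

A bounded sequence of integers has a constant subsequence, and an unbounded one has a strictly monotone subsequence. After passing to a subsequence $d+m$ times, we may therefore assume that each coordinate of $Mp^k$ is constant or strictly monotone in $k$. Put

$$g=p^2-p^1.$$

If $(Mg)_i>0$, then the integers $(Mp^k)_i$ increase strictly, so $(Mz^k)_i\to+\infty$. Likewise, if $(Mg)_i<0$, then $(Mz^k)_i\to-\infty$. A coordinate with $(Mg)_i=0$ imposes no condition. Hence $Mg\sqsubseteq Mz^k$ for all large $k$.

The integer part $x^2-x^1$ of $g$ is nonzero and equals $x^k$ for at most one $k$. So $z^k$ is decomposable for all large $k$, a contradiction. $\square$

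**Example 2.1.** The matrices $A=(1,-1,0)^\intercal$ and $B=(1,0,-1)^\intercal$ of [HKW03, Example 1.1] show why we take a difference. For $z=(1,-\tau)$ with $0<\tau<1$ we have $Mz=(1,1-\tau,-1,\tau)$. These vectors are pairwise incomparable under $\sqsubseteq$, so Dickson's lemma fails for them. Rounding alone does not help, since $p=(1,-1)$ gives $Mp\not\sqsubseteq Mz$. The obstruction lies in coordinates that stay bounded, and in the proof above $Mg$ vanishes in exactly those coordinates.

## 3. Integral decomposition of polyhedra

In this section we use two textbook facts [Sch86, §12.2 and Chapter 7].

* *Fourier–Motzkin elimination.* If a set is defined by finitely many homogeneous linear inequalities with integral coefficients, then so is its projection onto any subset of the coordinates.
* *The theorems of Minkowski and Carathéodory.* A rational polyhedral cone is a finite union of cones generated by linearly independent integral vectors.

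The first lemma takes the place of formula (3.2) in [HKW03]; a related criterion is in [Hem03]. Both of those are formulated through basis submatrices. Elimination makes it unnecessary to follow the vertices of $P_z$, or even to have any.

**Lemma 3.1.** *For every $W\in\mathbb Z^{m\times n}$ there is an integral matrix $C$ such that, for all $h,z\in\mathbb R^m$,*

$$Ch\sqsubseteq Cz\quad\Longrightarrow\quad P_z=P_h+P_{z-h}.$$

*Proof.* Eliminate $v$ from the system

$$0\le q-Wv\le s \tag{3.1}$$

in the variables $q,s\in\mathbb R^m$ and $v\in\mathbb R^n$. This gives integral matrices $C,D$ such that (3.1) has a solution $v$ if and only if $Cq\le Ds$.

Let $Ch\sqsubseteq Cz$ and $y\in P_z$, and fix $s=z-Wy\ge0$. Both $(q,v)=(0,0)$ and $(q,v)=(z,y)$ satisfy (3.1). Thus $0\le Ds$ and $Cz\le Ds$, and (2.1) yields $Ch\le Ds$. So there is a $v$ with

$$0\le h-Wv\le z-Wy.$$

These two inequalities say that $v\in P_h$ and $y-v\in P_{z-h}$. Hence $P_z\subseteq P_h+P_{z-h}$. The reverse inclusion follows by adding the defining inequalities. $\square$

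The generators in Theorem 1.2 need not form a Hilbert basis. We can therefore replace Sebő's theorem by the classical subdivision into unimodular cones; see [Ful93, §2.6]. We include the standard proof.

**Lemma 3.2.** *For every rational polyhedral cone $K\subseteq\mathbb R^r$ there is a finite set $H(K)\subseteq K\cap\mathbb Z^r$ such that each point of $K\cap\mathbb Z^r$ is a non-negative integral combination of at most $r$ elements of $H(K)$.*

*Proof.* The assertion passes to finite unions. So we may assume that $K$ is generated by linearly independent integral vectors $v^1,\dots,v^t$. We use induction on the index $N$ of the lattice they generate in $\operatorname{lin}(K)\cap\mathbb Z^r$. If $N=1$, take $H(K)=\{v^1,\dots,v^t\}$.

Otherwise there is a nonzero integral vector $w=\sum_i\mu_iv^i$ with $0\le\mu_i<1$. For each $j$ with $\mu_j>0$, replacing $v^j$ by $w$ gives a cone $K_j\subseteq K$ of index $\mu_jN<N$. These cones cover $K$. Indeed, given $\rho_1,\dots,\rho_t\ge0$, choose such a $j$ with $\theta=\rho_j/\mu_j$ minimal. Then

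$$\sum_i\rho_iv^i=\theta w+\sum_{i\ne j}(\rho_i-\theta\mu_i)v^i\in K_j.$$

Take $H(K)=\bigcup_jH(K_j)$. $\square$

## 4. Proofs of the Theorems

*Proof of Theorem 1.1.* With the finite set $X$ of Lemma 2.1, define

$$\mathcal G(A,B)=\{\,(x,\varepsilon,-A_\varepsilon x): x\in X,\ \varepsilon\in\{-1,1\}^m\,\}.$$

Let $(\bar x,\bar y)$ be feasible and non-optimal, and put $s=b-A\bar x-B\bar y\ge0$. The improving directions are the vectors $z=(x,y)\in\mathbb Z^d\times\mathbb R^n$ that satisfy (1.2), that is,

$$Ax+By\le s\qquad\text{and}\qquad\alpha^\intercal x+\beta^\intercal y>0. \tag{4.1}$$

Choose one for which the integer $\|x\|_1$ is smallest.

Suppose that $z$ is decomposable, with $g$ as in Definition 2.1. By (2.1), both $g$ and $z-g$ satisfy the first condition in (4.1). By linearity, one of them satisfies the second. Their integer parts have positive $1$-norms that add up to $\|x\|_1$, so both norms are smaller than $\|x\|_1$. This contradicts the choice of $z$.

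Hence $x\in X$. Choose the signs $\varepsilon_i$ so that $\varepsilon_i(Ax+By)_i\le0$ for all $i$, and let $u=-A_\varepsilon x$. Then $(x,\varepsilon,u)\in\mathcal G(A,B)$ and $y\in P_u^\varepsilon$. $\square$

*Proof of Theorem 1.2.* Take $C$ from Lemma 3.1. For each closed orthant $\mathcal O$ of its target space, let

$$K_{\mathcal O}=\{\,z\in\operatorname{lin}(\mathcal L):Cz\in\mathcal O\,\}.$$

These finitely many cones cover $\mathcal L$. For $h,h'\in K_{\mathcal O}$ we have $Ch\sqsubseteq C(h+h')$, and therefore

$$P_{h+h'}=P_h+P_{h'}. \tag{4.2}$$

A lattice basis identifies $\mathcal L$ with $\mathbb Z^r$ and each $K_{\mathcal O}$ with a rational polyhedral cone, so Lemma 3.2 applies. Let $\mathcal H$ consist of $0$ and of all elements of the sets $H(K_{\mathcal O})$ that lie in $\mathcal U$.

For $z=0$ take $t=1$, $h^1=0$ and $\lambda_1=1$. Any other $z\in\mathcal U$ lies in some $K_{\mathcal O}$. Thus $z=\sum_{j=1}^t\lambda_jh^j$ with $1\le t\le r$, positive integers $\lambda_j$, and $h^j\in H(K_{\mathcal O})$. By (4.2),

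$$P_z=\sum_{j=1}^tP_{\lambda_jh^j}=\sum_{j=1}^t\lambda_jP_{h^j}.$$

Since $P_z\neq\emptyset$, no summand is empty. Hence all $h^j$ belong to $\mathcal H$. $\square$

**Remark 4.1.** For $\mathcal L=\mathbb Z^m$ the bound $m$ cannot be lowered for any $W$. Indeed, $\mathcal U$ contains $\mathbb Z^m_+$, which is not covered by finitely many proper subspaces.

In [HKW03] the rows of $W$ positively span $\mathbb R^n$, so $m\ge n+1$. For $m\ge n+2$ we have $r\le m\le2m-2-n$, and Theorem 1.2 implies the bound stated there. For $m=n+1$ that bound equals $m-1$ and has to be corrected to $m$. The reason is that Sebő's bound $2k-2$ for $k$-dimensional cones requires $k\ge2$.
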